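# Minimum-Cost Network Design for Cluster Consensus with a Prescribed Partition under the FJ Model: A Matroid-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen (FJ) model, the topology of a network can by itself force groups of agents to agree. Shrinate, Tripathy and Behera asked for algorithms that modify a network so that it reaches cluster consensus with any desired partition. We solve this problem at minimum cost for digraphs with self-loops, when the design must work without knowledge of the weights. Agreement inside clusters then holds for all weights, and different clusters disagree for almost all weights and initial opinions. For arbitrary nonnegative prices on inserting edges, deleting edges and choosing stubborn agents, an optimal design on $n$ agents is found in $O(n^3)$ operations. The problem remains polynomial when each agent has an arbitrarily priced list of admissible in-neighbourhoods. For fixed stubborn agents and no oblivious agents, we give a min–max formula for the least number of edits. If deletions are free and each cluster must contain a spanning out-tree, tuning the weights cannot lower the optimal cost. The problem becomes NP-hard if the network must be undirected or the partition is left open.

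## I. INTRODUCTION

A recommender system decides whom its users hear, and the designer of a robot team decides which robots communicate. These choices determine which agents end up agreeing. One may wish to create given groups, as in task allocation, or to split existing echo chambers. The designer usually controls the links but does not know the weight that each agent puts on them.

For the FJ model [3], Shrinate, Tripathy and Behera [1] characterised the networks in which $m$ stubborn agents produce $m$ opinion clusters. Their condition involves no weights. It is stated through *locally topologically persuasive* (LTP) agents [2], which lie on every route by which influence reaches a group. They conclude by asking for algorithms that modify a network to produce any desired partition. This paper finds the cheapest such modification.

The difficulty is that local and global choices interact. A cluster must receive all outside influence through one of its members, and the designer has to choose that member. The choice fixes the cost inside the cluster and the prices of its links to other clusters. Those links must in turn satisfy a global connectivity condition, since otherwise different clusters merge.

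*Related Literature:* Topological conditions for cluster consensus in the FJ model appear in [1], [2], [4]. For Markov chains, Engelen, Pérez and Rao [5] characterised the states that have the same value under all transition probabilities. The relation between generic rank and disjoint paths is classical [6], [7]. These works analyse a given graph, and Theorem 1 below is a preparatory result obtained with the same tools.

Design methods for cluster consensus commonly rely on balance conditions between known weights [8], [9]. In particular, Gambuzza and Frasca [9] optimise the links added to or removed from a Laplacian protocol. In the FJ model, optimal edge intervention can be NP-hard even for one scalar objective [10].

The closest algorithmic result is due to Frank and Tardos [11], who found cheapest rooted $r$-vertex-connected subgraphs in polynomial time. Frank [12] reduced that problem to matroid intersection on the edges. It corresponds to singleton clusters with additive costs, where there is no entry point to choose. We instead treat all the links chosen by a cluster as a single matroid element, which allows both a choice of entry point and non-additive costs. The matroid is the hypergraph matroid studied by Whiteley [13]. The implementation uses Frank's weight splitting [14] and the idea behind pebble games [15].

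*Contributions:* For digraphs with self-loops and any prescribed partition into $k\ge2$ classes, we prove the following.

- *Optimal design (Theorem 2).* With additive edit costs, a cheapest network that produces the partition for almost all weights is found in $O(n^3)$ operations. The algorithm remains polynomial for listed in-neighbourhoods with arbitrary costs, and when the opinions of any $r$ clusters must be linearly independent.
- *Weight tuning (Theorem 3).* Suppose some weights produce the partition and each class has a spanning out-tree. Then a subnetwork produces it for almost all weights.
- *Topological formulas (Theorem 4).* For fixed stubborn agents and no oblivious agents, we characterise the partitions obtainable by deleting edges, and we determine the least number of insertions and deletions.
- *Limits (Proposition 1).* The undirected problem and the problem with an unspecified partition are NP-hard.

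**Organisation of the Paper:** Sec. II collects the tools and Sec. III states the design problem. Sec. IV presents the results and Sec. V concludes. Proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARIES

**Notations:** We write $[k]=\{1,\dots,k\}$ and $a^+=\max(a,0)$. The symbol $\triangle$ denotes symmetric difference. A minimum over an empty set is $\infty$.

**Graph Preliminaries:** In a digraph $\mathcal G=(\mathcal V,\mathcal E)$, an edge $(j,i)$ means that $i$ listens to $j$. An *iSCC* is a strongly connected component that no edge enters. A *root* of $U\subseteq\mathcal V$ is a node of $U$ that reaches all of $U$ in the induced subgraph $\mathcal G[U]$. We call $U$ *rooted* if it has a root, that is, if $\mathcal G[U]$ has a spanning out-tree. A cheapest spanning out-tree with a given root can be found in $O(|U|^2)$ operations [18].

By Menger's theorem, the largest number of node-disjoint paths from one node set to another equals the least size of a node set meeting all such paths.

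**Matroid Preliminaries:** We use four standard facts [16, Ch. 11], [17, Chs. 39–40].

- **(M1)** Let $f$ be an integer-valued, nondecreasing, submodular set function. The sets $I$ with $|J|\le f(J)$ for all nonempty $J\subseteq I$ are the independent sets of a matroid.
- **(M2)** (Rado, Perfect.) Let the ground set be the disjoint union of sets $\Omega_h$, $h\in H$. A largest independent set with at most one element in each $\Omega_h$ has size $|H|-\max_{X\subseteq H}\big(|X|-\operatorname{rank}\bigcup_{h\in X}\Omega_h\big)$.
- **(M3)** An independent set is lightest for its size if and only if no single exchange gives a lighter independent set. Adding to such a set a lightest element that preserves independence gives a lightest independent set of the next size.
- **(M4)** Let $I$ be independent and $|J|=|I|$. Join $u\in J\setminus I$ to $v\in I\setminus J$ when $I-v+u$ is independent. If this bipartite graph has exactly one perfect matching, then $J$ is independent.

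## III. CLUSTER CONSENSUS IN THE FJ MODEL

### A. FJ model

A *network* is a digraph $\mathcal G$ on $n$ agents together with a set $S$ of stubborn agents. Opinions evolve by
$$\mathbf x(t+1)=(I_n-\beta)W\mathbf x(t)+\beta\mathbf x(0).\tag{1}$$
Here $W$ is row-stochastic, with $w_{ij}>0$ exactly when $(j,i)\in\mathcal E$. The matrix $\beta$ is diagonal, with $\beta_i\in(0,1]$ on $S$ and $\beta_i=0$ elsewhere. "Almost all $W$" refers to Lebesgue measure on the product of the row simplices.

**Assumption 1.** Every agent has a self-loop, and self-loops are never modified.

An agent is *oblivious* if it is not reachable from $S$. A *source* is either a single stubborn agent or an iSCC of oblivious agents. Every agent is reachable from a source. Let $q$ be the number of sources.

Consider the random walk that moves from $i$ to $j$ with probability $w_{ij}$ and stops on reaching a source. Let $\eta_i\in\mathbb R^q$ be the distribution of the source at which the walk from $i$ stops. Let $\hat{\mathcal G}$ be obtained from $\mathcal G$ by contracting each source to one node.

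**Lemma 1.**

(a) The limit $\mathbf x^*$ of (1) exists, and $x_i^*=\eta_i^T\mathbf y$, where $\mathbf y\in\mathbb R^q$ lists the final opinions of the sources. The linear map $\mathbf x(0)\mapsto\mathbf y$ is onto.

(b) For a node set $U$ of $\hat{\mathcal G}$, the rank of $(\eta_i)_{i\in U}$ is at most the largest number of node-disjoint paths from the sources to $U$. Equality holds for almost all $W$.

### B. The design problem

Fix a partition $\mathcal P=\{\mathcal V_1,\dots,\mathcal V_k\}$ of the agents into *classes*, which we identify with their indices. Fix an integer $r$ with $2\le r\le k$.

**Definition 1.** System (1) *achieves* $\mathcal P$ (at order $r$) if the final opinions, viewed as linear functions of $\mathbf x(0)$, satisfy two conditions:

(i) agents in the same class have the same function;

(ii) the functions of any $r$ classes are linearly independent.

A network *enforces* $\mathcal P$ if (1) achieves $\mathcal P$ for almost all $W$ and all $\beta$.

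Each of these functions equals $1$ at the all-ones vector. Hence order $2$ is ordinary cluster consensus: different classes disagree for almost all initial opinions, as in [1]. Order $r$ also prevents the opinion of a class from being a fixed combination of $r-1$ others. By Lemma 1(a), both conditions can be checked on the vectors $\eta_i$, so they do not depend on the values of $\beta$ on $S$.

The *feed* $F_i\subseteq\mathcal V\setminus\{i\}$ of agent $i$ is the set of its other in-neighbours. Its *type* $\theta_i$ is $1$ if it is stubborn and $0$ otherwise. Each agent has a cost function $C_i(F,\theta)\in[0,\infty]$.

**Problem 1.** Minimise $\sum_iC_i(F_i,\theta_i)$ over the networks that enforce $\mathcal P$ and have exactly $q$ sources. Call the minimum $\mathrm{OPT}(q)$.

The designer may permit or forbid oblivious agents, and we treat both versions. When they are forbidden, $q$ is the number of stubborn agents.

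Costs are specified by *plans*. A plan $\pi$ of agent $i$ has a type, a base feed $F_\pi$, a base cost $\kappa_\pi\ge0$, and prices $c_\pi(j)\in[0,\infty]$. We set
$$C_i(F,\theta)=\min_{\pi}\Big(\kappa_\pi+\sum_{j\in F\triangle F_\pi}c_\pi(j)\Big),\tag{2}$$
where $\pi$ ranges over the plans of $i$ of type $\theta$. Let $N\ge n$ be the total number of plans. Two special cases are of main interest.

- *Edit costs.* Each agent has at most one plan of each type, based on its present feed. Every insertion, deletion and change of type then has its own price, and can be forbidden.
- *Listed feeds.* If all prices are infinite, the plans are a list of admissible feeds with unrelated costs.

## IV. OPTIMAL DESIGN FOR CLUSTER CONSENSUS

### A. Networks that enforce a partition

**Definition 2.** A *gate* of $\mathcal V_h$ is a root $p$ of $\mathcal V_h$ such that every edge entering $\mathcal V_h$ ends at $p$ and no agent of $\mathcal V_h\setminus\{p\}$ is stubborn. A class with a gate is a *source class* if its gate is stubborn or no edge enters it. Otherwise it is a *relay*.

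For $X\subseteq[k]$, let $\Gamma(X)$ be the set of classes outside $X$ that send an edge to a class in $X$.

**Theorem 1.** A network enforces $\mathcal P$ at order $r$ if and only if

- **T1.** every class has a gate, and
- **T2.** $|\Gamma(X)|\ge r$ for every nonempty set $X$ of relays.

These conditions are necessary even for achieving $\mathcal P$ on a set of weights of positive measure. When they hold, agreement inside classes holds for every $W$, each source class contains exactly one source, and relays contain none.

Gates play the role of the LTP agents of [1]. When every class contains a stubborn agent, as in [1, Theorem 2], there are no relays and T2 is vacuous.

**Remark 1.** Approximate agreement for all weights is no easier to obtain than exact agreement. Suppose two disjoint paths lead from different sources to a class. Concentrate the weights on these paths and on the self-loops of stubborn agents, and start the two sources at $0$ and $1$. Two members of the class then differ by almost $1$. If no such paths exist, the class agrees exactly by Lemma 1.

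**Example 1.** Let $r=2$ and $S=\{1,2\}$, with classes $\{1\}$, $\{2\}$, $\{3,3'\}$, $\{4\}$ and edges
$$3\leftrightarrow3',\quad1\to3,\quad4\to3,\quad2\to3',\quad4\to3',\quad1\to4,\quad3\to4.$$
Making either $3$ or $3'$ a gate takes two deletions. With gate $3'$ the partition is enforced. With gate $3$ each relay still hears two other classes, but $\Gamma(\{3,4\})=\{1\}$. Both relays then adopt the opinion of agent $1$.

### B. Minimum-cost design

The main result is the following.

**Theorem 2.** For costs of the form (2), a deterministic algorithm computes $\mathrm{OPT}(q)$ for all $q$, and an optimal network whenever $\mathrm{OPT}(q)<\infty$, in
$$O(n^3+Nn+r^2Nk^2)$$
arithmetic operations. For edit costs and ordinary cluster consensus, this is $O(n^3)$. Moreover, $q\mapsto\mathrm{OPT}(q)$ is convex.

The algorithm rests on a reduction that holds for all cost functions. For agents $i,j,p\in\mathcal V_h$ with $i\ne j$, and an $r$-set $R\subseteq[k]\setminus\{h\}$, define the single-agent minima
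$$\begin{aligned}
a(j,i)&=\min\{C_i(F,0): j\in F\subseteq\mathcal V_h\},\\
\gamma(p,R)&=\min\{C_p(F,0):F\cap\mathcal V_g\neq\emptyset\text{ for all }g\in R\},\\
\sigma(p)&=\min\big(\{C_p(F,1):F\text{ arbitrary}\}\cup\{C_p(F,0):F\subseteq\mathcal V_h\}\big).
\end{aligned}\tag{3}$$
The second set in $\sigma(p)$ is omitted if oblivious agents are forbidden. Let $\tau(p)$ be the least $a$-cost of a spanning out-tree on $\mathcal V_h$ with root $p$. Put $\sigma_h=\min_{p\in\mathcal V_h}(\tau(p)+\sigma(p))$.

A *bundle* is a pair $u=(p,R)$ as above. It has *owner* $h(u)=h$, *support* $T_u=R\cup\{h\}$, and cost $c(u)=\tau(p)+\gamma(p,R)$.

Call an indexed family of subsets of $[k]$ *sparse* if, for every $j\ge1$, any $j$ members cover at least $j+r$ classes. By (M1), the sets of bundles whose supports are sparse are the independent sets of a matroid. A *selection* is an independent set of bundles with distinct owners.

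**Lemma 2.** For arbitrary cost functions,
$$\mathrm{OPT}(q)=\min\Big\{\sum_{u\in I}c(u)+\sum_{h\notin h(I)}\sigma_h:\ I\text{ is a selection},\ |I|=k-q\Big\}.\tag{4}$$

Thus the gates, the links between classes and the sources are all chosen in one weighted matroid intersection. There can be exponentially many bundles when $r$ grows, but the proof of Theorem 2 shows that $Nk$ of them suffice.

**Corollary 1.** Fix $r$. For arbitrary cost functions, Problem 1 is solved in polynomial time once the minimisers in (3) are known. There are at most $n+\binom{k-1}{r}$ of these per agent.

Indeed, restricting each agent to its list of minimisers changes no quantity in (4), and Theorem 2 applies to that list. The corollary covers, for instance, edit costs with a bound on the size of each feed. There the minima (3) are found by enumerating the at most $r$ required in-neighbours and sorting the rest.

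### C. Tuning the weights

Clusters can also arise from special relations between the weights [1, Theorem 1]. The next result shows that a designer who needs rooted clusters and may delete edges gains nothing from such relations.

**Theorem 3.** Suppose that (1) achieves $\mathcal P$ at order $r$ for one choice of $W$ and $\beta$, and that every class is rooted. Then deleting suitable edges between classes gives a network with the same sources that enforces $\mathcal P$ at order $r$. If the deleted weights are moved to the self-loops, all final opinions remain unchanged.

**Corollary 2.** Suppose that no agent's cost increases when its feed shrinks. Then $\mathrm{OPT}(q)$ is also the least cost of achieving $\mathcal P$ with $q$ sources and rooted classes when the topology, weights and stubbornness values are all chosen by the designer.

This follows from Theorem 3 and from the fact that T1 makes every class rooted. Rootedness cannot be dropped. Two non-adjacent agents that listen to the same two stubborn agents with equal weights form a cluster, but no deletion gives that cluster a gate.

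### D. Topological formulas

Now fix a network with $m\ge r$ stubborn agents, lying in different classes. Keep $S$ unchanged and forbid oblivious agents. Let $H$ be the set of classes without a stubborn agent. Let $B(p)$ be the set of classes containing an in-neighbour of $p$; it includes the class of $p$.

Suppose that each $h\in H$ has a list $\mathcal L_h$, possibly empty, of subsets of $[k]$ of size greater than $r$. Let $\mathcal Y$ be any family of subsets of $[k]$ of size greater than $r$. We say that $\mathcal Y$ *traps* $h$ if every set in $\mathcal L_h$ lies in some member of $\mathcal Y$. Define
$$\Delta(\mathcal L)=\max_{\mathcal Y}\Big(\#\{h\in H:\mathcal Y\text{ traps }h\}-\sum_{Y\in\mathcal Y}(|Y|-r)\Big).\tag{5}$$
The empty family is allowed, so $\Delta(\mathcal L)\ge0$.

We use two systems of lists. The list $\mathcal L_h^{\rm del}$ consists of the sets $B(p)$ with $|B(p)|>r$, where $p$ is a root of $\mathcal V_h$.

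For the second system, let $\tau_0(p)$, for $p\in\mathcal V_h$, be the number of edges entering $\mathcal V_h$ that do not end at $p$, plus the number of iSCCs of $\mathcal G[\mathcal V_h]$ that do not contain $p$. If $\mathcal V_h$ contains a stubborn agent $s$, put $\ell_h=\tau_0(s)$. For $h\in H$, put
$$\ell_h=\min_{p\in\mathcal V_h}\big(\tau_0(p)+(r+1-|B(p)|)^+\big),$$
and call the minimisers *best*. Let $\hat B(p)=B(p)$ if $|B(p)|>r$, and $\hat B(p)=[k]$ otherwise. The list $\mathcal L_h^{\rm edit}$ consists of the sets $\hat B(p)$ of the best agents.

**Theorem 4.** In this setting the following hold.

(a) Deletions alone can make the network enforce $\mathcal P$ if and only if every stubborn agent is a root of its class and $\Delta(\mathcal L^{\rm del})=0$.

(b) The least number of edge insertions and deletions that make it enforce $\mathcal P$ is
$$\sum_{h=1}^k\ell_h+\Delta(\mathcal L^{\rm edit}).$$

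By Theorem 3, the condition in (a) also decides whether some reweighting, with zero weights allowed off the diagonal, achieves $\mathcal P$ with rooted classes and no oblivious agents. In (b), the sum is what the classes would pay separately, and $\Delta$ is the exact cost of their interaction.

**Example 2.** In Example 1, replace $2\to3'$ by $1\to3'$. Still $\sum_h\ell_h=2$. Now $\mathcal Y=\{\{1,3,4\}\}$ traps classes $3$ and $4$, so a third edit is needed.

### E. Discussion

Tractability depends both on directed links and on knowing the partition.

**Proposition 1.** Let $r=2$, fix the stubborn agents and forbid oblivious agents. The following problems are NP-hard.

(a) Given an undirected network with two stubborn agents and a partition, minimise the number of undirected edits that enforce the partition.

(b) Given a digraph with three stubborn agents, minimise the cost of deletions that enforce *some* partition into three classes.

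Theorem 2 applies equally to dissolving echo chambers, since the prescribed partition may be finer than the present one. However, Definition 1 gives no lower bound on the gap between two classes under unknown weights.

A designer who controls the weights at the relay gates and the initial opinions can make the $k$ final opinions equally spaced. To see this, take an outcome with distinct class values and replace each value by its rank. Every relay gate hears a higher class and a lower class, so positive weights make its rank the average of what it hears. Lemma 1(a) then supplies the initial opinions.

## V. CONCLUSIONS

Enforcing a prescribed partition in a directed FJ network is a weighted matroid intersection problem whenever the cost is a sum over the listening agents. This gives an exact polynomial algorithm for edit costs and listed feeds, and answers the design question of [1] in its weight-independent form. It also gives topological formulas for feasibility and edit distance. Approximation algorithms for undirected networks, and guaranteed opinion gaps under bounded weights, are left open.

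## APPENDIX

**Proof of Lemma 1.** (a) Each oblivious iSCC is aperiodic and reaches consensus. On the remaining agents, the principal submatrix of $(I_n-\beta)W$ has spectral radius less than $1$, because every agent is reachable from a source. Hence $\mathbf x^*$ exists. It is the only solution of
$$\mathbf x=(I_n-\beta)W\mathbf x+\beta\mathbf x(0)\tag{6}$$
that takes the consensus values on the oblivious iSCCs. Outside the sources, (6) reads $x_i=\sum_jw_{ij}x_j$, which gives $x_i^*=\eta_i^T\mathbf y$.

Given any $\mathbf y$, put $z_i=\eta_i^T\mathbf y$. Choose $x_i(0)=z_i$ for $i\notin S$, and $x_s(0)=(z_s-(1-\beta_s)(W\mathbf z)_s)/\beta_s$ for $s\in S$. Then $\mathbf x^*=\mathbf z$, so the map is onto.

(b) If $Z$ meets every path from a source to $U$, then every walk from $U$ visits $Z$. So each $\eta_i$, $i\in U$, is a convex combination of $(\eta_z)_{z\in Z}$. Menger's theorem gives the upper bound.

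Next take a largest family of disjoint paths, shortened so that only their first nodes are sources. Let every later node give weight $1-\varepsilon$ to its predecessor. As $\varepsilon\to0$, the vectors of the last nodes tend to distinct unit vectors. So a minor of the required size is a nonzero rational function of $W$, and it is nonzero almost everywhere. ∎

**Proof of Theorem 1.**

**(Necessity)** Suppose that $\mathcal P$ is achieved on a set of weights of positive measure, and fix $W$ in this set. Write $\eta^h$ for the common vector of class $h$. These vectors are distinct, so each source lies in a single class.

By Lemma 1(b) and Menger's theorem, one node $z$ of $\hat{\mathcal G}$ meets all paths from the sources to $\mathcal V_h$. Let $D$ be the set of nodes $i$ such that every path from a source to $i$ contains $z$. Then $D$ contains $z$ and $\mathcal V_h$, and $\eta_i=\eta_z$ on $D$. Hence $D=\mathcal V_h$.

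A node of $D\setminus\{z\}$ is not a source, and all its in-neighbours lie in $D$. Tracing back a path from a source therefore shows that $z$ reaches every node of $D$ within $D$. So $z$ is a gate; if $z$ is an oblivious iSCC, any of its agents is a gate. This proves T1. If $z$ is a source, then $\mathcal V_h$ is a source class, so relays contain no source.

The equation $\eta_p=\sum_jw_{pj}\eta_j$ at the gate of a relay $h$ now gives
$$\eta^h\in\operatorname{conv}\{\eta^g:g\in\Gamma(\{h\})\}.\tag{7}$$
Let $X$ be a nonempty set of relays. By (7) and distinctness, no $\eta^h$ with $h\in X$ is a vertex of $\operatorname{conv}\{\eta^g:g\in X\cup\Gamma(X)\}$. Each such $\eta^h$ is thus a convex combination of the vectors of $\Gamma(X)$. This is a dependence among $|\Gamma(X)|+1$ classes, so $|\Gamma(X)|\ge r$.

**(Sufficiency)** A source class without a stubborn agent contains exactly one iSCC of $\mathcal G$, namely the component of its gate. Any oblivious iSCC contains the gate of every class that it meets. So any further oblivious iSCC would meet only relays, and the set $X$ of those relays would have $\Gamma(X)=\emptyset$. This contradicts T2. Hence there is one source in each source class, and there are no others.

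In $\hat{\mathcal G}$, every path from a source to $\mathcal V_h$ contains the node of the gate. Therefore $\eta_i$ is constant on $\mathcal V_h$ for every $W$.

Take $r$ classes, and suppose that a set $Z$ of fewer than $r$ nodes meets all paths from the sources to their gates. Let $Z'$ be the set of classes meeting $Z$. One of the $r$ classes, say $h$, is not in $Z'$. Let $X$ be the set of classes from which $h$ is reachable in the graph of classes with $Z'$ removed. Then $\Gamma(X)\subseteq Z'$, so by T2 the set $X$ contains a source class.

Each class is entered at its gate, which is a root. Hence a path within $X$ from that source class to $h$ lifts to a path from a source to the gate of $h$ that avoids $Z$. This is a contradiction. Menger's theorem and Lemma 1(b) now give independence for almost all $W$. ∎

**Proof of Theorem 3.** As above, the class vectors $\eta^h$ are distinct and each source lies in one class.

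Suppose that $\mathcal V_h$ contains a source $K$. Then $\eta^h$ is the unit vector of $K$, so $\mathcal V_h$ contains no other source. A unit vector is an extreme point of the simplex. Hence every agent of $\mathcal V_h\setminus K$ has all its in-neighbours in $\mathcal V_h$. Tracing back paths from the sources shows that any agent of $K$ is a gate and that $\mathcal V_h$ is a source class.

Suppose instead that $\mathcal V_h$ contains no source. Its roots form an iSCC of $\mathcal G[\mathcal V_h]$, which cannot be an iSCC of $\mathcal G$. So some root $p$ has an in-neighbour in another class. Delete every edge entering $\mathcal V_h$ that does not end at $p$. The class becomes a relay with gate $p$.

The resulting network satisfies T1. No gate has lost an incoming edge, so the original vectors satisfy (7) with the new $\Gamma$. The argument following (7) gives T2. By Theorem 1, the new network enforces $\mathcal P$ and has the same sources.

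Finally, the only modified rows belong to non-stubborn agents that now listen only inside their own class. The original $\mathbf x^*$ therefore still solves (6), with the same values on the oblivious iSCCs. It is the new limit by uniqueness. ∎

The remaining proofs use an exchange property of sparse families. A family is sparse exactly when every $Y\subseteq[k]$ with $|Y|\ge r$ contains at most $|Y|-r$ members. Call such a set $Y$ *tight* if it contains exactly $|Y|-r$ members. Thus a set can be added to a sparse family if and only if it lies in no tight set.

**Lemma 3.** Consider a sparse family and an $r$-set $A\subseteq[k]$.

(a) Two tight sets sharing at least $r$ elements have a tight union. In particular, there is a unique maximal tight set containing $A$.

(b) For every member $B$ there is $b\in B\setminus A$ such that replacing $B$ by $A\cup\{b\}$ leaves the family sparse.

*Proof.* (a) Let $\iota(Y)$ count the members contained in $Y$. For tight $Y,Y'$ with $|Y\cap Y'|\ge r$,
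$$\iota(Y\cup Y')\ge\iota(Y)+\iota(Y')-\iota(Y\cap Y')\ge|Y\cup Y'|-r.$$
Also, $A$ itself is tight.

(b) Remove $B$, and let $Y$ be the maximal tight set containing $A$ for the remaining family. Since $B$ can be added back, $B\not\subseteq Y$. For any $b\in B\setminus Y$, no tight set contains $A\cup\{b\}$. ∎

**Proof of Lemma 2.** For a relay $h$, put $B_h=\{h\}\cup\Gamma(\{h\})$. Since $\bigcup_{h\in X}B_h=X\cup\Gamma(X)$, condition T2 says that these sets form a sparse family.

Take a feasible network, and choose in every class a gate and a spanning out-tree rooted at it. If the gate is $p$, the other agents of its class pay at least $\tau(p)$. The gate of a source class pays at least $\sigma(p)$.

For each of the $k-q$ relays in turn, apply Lemma 3(b) with an $r$-set $A$ satisfying $h\in A\subseteq B_h$. This shrinks $B_h$ to a set $\{h\}\cup R$ with $|R|=r$ and keeps the family sparse. The gate pays at least $\gamma(p,R)$. So the network costs at least the right side of (4).

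Conversely, take a selection $I$ of finite value. In the owner of $(p,R)\in I$, let $p$ attain $\gamma(p,R)$. In every other class, choose $p$ attaining $\sigma_h$ and let it attain $\sigma(p)$. Let each remaining agent $i$ attain $a(j,i)$, where $j$ is its parent in a tree attaining $\tau(p)$.

Then T1 holds and the relays are the owners of the bundles in $I$. Also $B_{h(u)}\supseteq T_u$, so T2 holds. This network has $q$ sources and the stated cost. If oblivious agents are forbidden, all its sources are stubborn, so it has no oblivious agent. ∎

**Proof of Theorem 2.** Let $M$ exceed the sum of all finite input costs. Replace infinite prices by $M$. If an agent lacks a plan of some type, give it one with base cost $M$. All costs are now finite, and an optimum of at least $M$ signals infeasibility. A selection has at most $k-r$ elements, so only $r\le q\le k$ need be considered.

*Step 1: Few bundles suffice.* Let $\pi$ be a plan of type $0$ of an agent $p\in\mathcal V_h$. For $g\ne h$, put $d_\pi(g)=0$ if $F_\pi$ meets $\mathcal V_g$, and $d_\pi(g)=\min_{j\in\mathcal V_g}c_\pi(j)$ otherwise. Then
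$$\gamma(p,R)=\min_\pi\Big(\kappa_\pi+\sum_{g\in R}d_\pi(g)\Big).\tag{8}$$
Let $A_\pi$ consist of $h$ and $r-1$ other classes with the smallest values of $d_\pi$. For $b\notin A_\pi$, define the *candidate* $(\pi,b)$ with gate $p$, owner $h$, support $A_\pi\cup\{b\}$, and cost
$$\tau(p)+\kappa_\pi+\sum_{g\in A_\pi\setminus\{h\}}d_\pi(g)+d_\pi(b).$$

A candidate costs at least as much as the bundle with the same gate and support. Conversely, let $(p,R)$ belong to a selection and let $\pi$ attain (8). Lemma 3(b) replaces it by $(\pi,b)$ for some $b\in R\setminus A_\pi$. The cost does not rise, because $A_\pi\setminus\{h\}$ is no more expensive than $R\setminus\{b\}$.

So (4) may be minimised over selections of the $O(Nk)$ candidates. Computing their costs and all $\sigma_h$, and sorting each $d_\pi$, takes $O(n^3+Nn+Nk\log k)$ operations.

*Step 2: Augmentation.* Put $f(u)=c(u)-\sigma_{h(u)}$. We need an $f$-lightest selection of each size. Following [14], we maintain a selection $I$ and numbers $\lambda_h\ge0$ with two properties:

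- $\lambda_h=0$ for $h\notin h(I)$;
- $I$ is lightest among all independent sets of its size for $f_\lambda(u)=f(u)+\lambda_{h(u)}$.

These properties imply optimality, because every selection $J$ of the same size has
$$f(J)\ge f_\lambda(J)-\sum_h\lambda_h\ge f_\lambda(I)-\sum_h\lambda_h=f(I).$$
We start with $I=\emptyset$ and $\lambda=0$.

Let $|I|<k-r$. Call $u\notin I$ *free* if $I+u$ is independent. Otherwise let $Q(u)=\{v\in I:I-v+u\text{ is independent}\}$. Since $[k]$ is not tight, Lemma 3(a) shows that every class owns a free candidate. Let $\mu$ be the least $f_\lambda$-weight of a free candidate. Build a digraph on $[k]\cup\{*\}$ with the following arcs:

- $h(u)\to h(v)$, of length $f_\lambda(u)-f_\lambda(v)$, for non-free $u$ and $v\in Q(u)$;
- $h(u)\to*$, of length $f_\lambda(u)-\mu$, for free $u$.

By (M3), all lengths are nonnegative and $f_\lambda(v)\le\mu$ on $I$. Measure distances from the set $[k]\setminus h(I)$, and let $D$ be the distance of $*$. Put $\lambda'_h=\lambda_h+\min(\operatorname{dist}(h),D)$. The triangle inequality gives
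$$\begin{aligned}
f_{\lambda'}(u)&\ge f_{\lambda'}(v)&&(u\text{ non-free},\ v\in Q(u)),\\
f_{\lambda'}(u)&\ge\mu+D\ge f_{\lambda'}(v)&&(u\text{ free},\ v\in I).
\end{aligned}\tag{9}$$
So $I$ is still lightest for $f_{\lambda'}$.

Take a shortest path $h_0,\dots,h_l,*$ with the fewest arcs. Let $u_0,\dots,u_l$ be the candidates defining its arcs. For $1\le i\le l$, let $v_i\in I$ be owned by $h_i$. Then $v_i\in Q(u_{i-1})$, $f_{\lambda'}(u_{i-1})=f_{\lambda'}(v_i)$ and $f_{\lambda'}(u_l)=\mu+D$. By (M3), $I+u_l$ is lightest for its size. The set
$$I'=(I\setminus\{v_1,\dots,v_l\})\cup\{u_0,\dots,u_l\}$$
has the same $f_{\lambda'}$-weight. Its owners are distinct and form the set $h(I)\cup\{h_0\}$.

To prove that $I'$ is independent, apply (M4) to $I+u_l$. The bipartite graph joins $u_{i-1}$ to $v_j$ exactly when $v_j\in Q(u_{i-1})$. Its two sides have equal total weight, so by (9) every perfect matching pairs elements of equal weight. A perfect matching other than $\{u_{i-1}v_i\}$ would contain a pair with $j>i$. The arc $h_{i-1}\to h_j$ would then give an equally short path with fewer arcs. Hence the matching is unique, and $(I',\lambda')$ has both properties.

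*Step 3: Building the digraph.* Fix a plan $\pi$ of type $0$ and write $A=A_\pi$. By sparsity and Hall's theorem, there is an injection $\varphi:I\to[k]\setminus A$ with $\varphi(v)\in T_v$. The injection $v\mapsto h(v)$ takes at most $r$ values in $A$. So $\varphi$ is found by at most $r$ augmenting-path searches, in $O(r^2k)$ operations.

For every $v\in I$, draw arcs from $\varphi(v)$ to all elements of $T_v$. Let $Z_b$ be the set reachable from $b$ along these arcs. For $J\subseteq I$ and $u=(\pi,b)\notin I$, we claim that
$$J+u\text{ is dependent}\iff Z_b\setminus A\subseteq\varphi(J).\tag{10}$$
Dependence means that some $Y\supseteq A\cup\{b\}$ is tight for $J$. The map $\varphi$ injects the members of $J$ supported in $Y$ into $Y\setminus A$, which has $|Y|-r$ elements. So $Y$ is tight exactly when every element of $Y\setminus A$ equals $\varphi(v)$ for some $v\in J$ with $T_v\subseteq Y$. Such a set $Y$ contains $Z_b$, which proves one direction. For the other, take $Y=A\cup Z_b$.

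By (10), $u$ is free exactly when $b$ reaches a class outside $A\cup\varphi(I)$. Otherwise $Q(u)=\varphi^{-1}(Z_b)$. One backward search therefore finds all free candidates of $\pi$.

Scan the other candidates of $\pi$ outside $I$ in increasing order of $d_\pi(b)$. Search forward from each $b$, never revisiting a class. The first search to reach $\varphi(v)$ identifies the cheapest candidate $u$ of $\pi$ with $v\in Q(u)$. These searches take $O(rk)$ operations in total.

Only the shortest of any parallel arcs is needed in Step 2, and Dijkstra's algorithm takes $O(k^2)$ operations. So one augmentation costs $O(r^2Nk)$, and there are $k-r$ augmentations. Writing out the networks of Lemma 2 takes $O(kn^2)$ operations. This proves the stated bound.

*Step 4: Convexity.* Since $\lambda'_{h_0}=0$, we have $f(I')-f(I)=\mu+D$. Since $u_l\in I'$, (M3) shows that the next value of $\mu$ is at least $\mu+D$. The increments of the optimum are therefore nondecreasing. Letting $M\to\infty$ gives convexity for the original costs.

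The same inequality bounds the sum of all the $D$'s by the difference between the last and first increments. Hence, for rational input, all numbers have polynomial length. ∎

**Proof of Theorem 4.** We first prove the following claim for any system of lists.

**Claim.** The largest number of classes that can each choose a set from their list, with the chosen sets forming a sparse family, is $|H|-\Delta(\mathcal L)$.

A set $Y$ contains at most $|Y|-r$ chosen sets. So at most $\sum_{Y\in\mathcal Y}(|Y|-r)$ of the classes trapped by $\mathcal Y$ can choose. This proves the upper bound.

For the lower bound, let $\Omega_h$ consist of copies of the $(r+1)$-subsets of the sets in $\mathcal L_h$. Sparsity defines a matroid on the disjoint union of the $\Omega_h$. Enlarging sets preserves sparsity. So by (M2), for some $X\subseteq H$ and a basis $J$ of $\bigcup_{h\in X}\Omega_h$, at least $|H|-|X|+|J|$ classes can choose.

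Let $\mathcal Y$ consist of the maximal tight sets for $J$ that have more than $r$ elements. Each member of $J$ is itself tight, so by Lemma 3(a) it lies in exactly one set of $\mathcal Y$. Thus $\sum_{Y\in\mathcal Y}(|Y|-r)=|J|$.

Take $h\in X$, a set $B\in\mathcal L_h$ and an $r$-set $A\subset B$. Since $J$ is a basis, each set $A\cup\{b\}$ with $b\in B\setminus A$ lies in a tight set. So the maximal tight set containing $A$ contains $B$. Hence $\mathcal Y$ traps every class of $X$, and $\Delta(\mathcal L)\ge|X|-|J|$. This proves the claim.

(a) After deletions, a gate must be a root of its class in the original network, and it must be the stubborn agent if the class has one. Every class in $H$ must be a relay. Once the gates are chosen, keeping all internal edges and all edges into gates can only help T1 and T2. So we need roots $p_h$, $h\in H$, for which the sets $B(p_h)$ are sparse. The claim gives (a).

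(b) Apply Lemma 2 with unit edit costs, fixed types and $q=m$. A spanning out-tree rooted at $p\in\mathcal V_h$ needs one new edge for each iSCC of $\mathcal G[\mathcal V_h]$ not containing $p$, and these edges suffice. Hence a class with a stubborn agent contributes $\ell_h$. Every $h\in H$ needs a bundle, and a bundle with gate $p$ and support $T$ costs
$$\tau_0(p)+|T\setminus B(p)|\ge\ell_h.$$
Equality requires that $p$ is best and $T\subseteq\hat B(p)$. By the claim, at least $\Delta(\mathcal L^{\rm edit})$ classes pay $\ell_h+1$ or more.

Conversely, choose sparse sets $\hat B(p)$, with $p$ best, for all but $\Delta(\mathcal L^{\rm edit})$ classes of $H$. Give each remaining class any best agent $p$ and the set $[k]$. The family stays sparse because $|H|=k-m\le k-r$.

For each $h\in H$, take an $r$-set $A\ni h$ with $A\subset B(p)$ if $|B(p)|>r$, and with $A\supseteq B(p)$ otherwise. Apply Lemma 3(b) to the classes one at a time. The resulting bundle, with support $A\cup\{b\}$, costs $\ell_h$ for a class that chose from its list. It costs at most $\ell_h+1$ for every other class. ∎

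**Proof of Proposition 1.** (a) It is NP-hard to decide whether a graph $(U,E_0)$, partitioned into nonempty independent sets $U_1,\dots,U_t$, has a clique meeting every part. This follows from Clique by taking $t$ copies of the vertex set.

Make each $U_h$ a clique, and add stubborn agents $s_1,s_2$ adjacent to all of $U$. Prescribe the classes $\{s_1\},\{s_2\},U_1,\dots,U_t$. In an undirected network satisfying T1, every edge between classes joins their gates. So at least
$$2(|U|-t)+|E_0|-\binom t2$$
deletions are needed, with equality only if the gates form a clique of $(U,E_0)$. If such a clique exists, this many deletions give T1. Then T2 also holds, since every relay hears both $s_1$ and $s_2$.

(b) Finding a minimum three-terminal cut in a connected unweighted graph is NP-hard [19]. By subdividing edges, we may assume that the terminals are non-adjacent. Make the terminals stubborn. Replace each edge between non-terminals by two opposite edges, each of deletion cost $1$. Direct each edge at a terminal away from it, with deletion cost $2$.

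If three classes are enforced, T1 shows that each has a terminal as its gate. All edges between classes must then be deleted, at a cost of at least twice the minimum cut. Conversely, a minimum cut leaves three connected parts, each containing a terminal. Deleting the corresponding edges costs exactly twice its size and gives T1 with no relays. ∎
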